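\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Out}{out}
\DeclareMathOperator{\In}{in}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A cube-root bound on the diameter of polyhedra\\ with bounded sub-determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $P=\{x\in\R^n: Ax\le b\}$ be a pointed polyhedron with integral $A$ and
$b$. Let $\Delta$ and $\Gamma$ be the largest absolute values of a
sub-determinant of order $n$ of $A$ and of order $n+1$ of $(A\,|\,b)$,
respectively. We prove that $P$ has diameter
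$O(\Gamma^{1/3}n^{4/3}\log n\Delta)$. Earlier bounds of this kind are at least
linear in the sub-determinants, whether or not they take $b$ into account. The
exponent $1/3$ is optimal.

The proof rests on a bound for monotone paths, which also gives the diameter
bound $O(\Delta n^2\log n\Delta)$ for every real $b$. Together these results
improve the bounds of Bonifas et al., of Dadush and H\"ahnle, of Bludov et
al., and of Narayanan, Shah and Srivastava.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How many edges of a polyhedron does one have to traverse to get from one
vertex to another? Consider a non-empty polyhedron
$P=\{x\in\R^n:Ax\le b\}$, where $A$ is an $m\times n$ matrix of rank $n\ge2$
with rows $a_1,\dots,a_m$. Two distinct vertices of $P$ are \emph{adjacent}
if they have $n-1$ linearly independent tight inequalities in common. The
\emph{diameter} of $P$ is the diameter of the resulting graph. The polynomial
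Hirsch conjecture asks for a bound on it that is polynomial in $m$ and $n$.
The known general bounds are quasi-polynomial. They go back to Kalai and
Kleitman~\cite{KK92}; see~\cite{LGY26} for a recent refinement. The bound
$m-n$ that Hirsch proposed fails even for polytopes~\cite{San12}.

Much more is known when $A$ is integral and has small sub-determinants. For a
matrix $M$ with $k$ columns, let $\Delta(M)$ be the largest absolute value of
a $k\times k$ sub-determinant of $M$, or $0$ if there is none. We write
\[
  \Delta=\Delta(A),\qquad \Gamma=\Delta(A\,|\,b),
\]
and we let $\bar\Delta\ge\Delta$ be a bound on the sub-determinants of $A$ of
all orders. Dyer and Frieze~\cite{DF94} proved a polynomial bound for totally
unimodular matrices. Bonifas, Di~Summa, Eisenbrand, H\"ahnle and
Niemeier~\cite{BDEHN14} obtained $O(\bar\Delta^2n^4\log n\bar\Delta)$ for
polyhedra and $O(\bar\Delta^2n^{3.5}\log n\bar\Delta)$ for polytopes.
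Algorithmic versions followed in~\cite{BR13,EV17}. Dadush and
H\"ahnle~\cite{DH16} lowered the bound to $O(\bar\Delta^2n^3\log n\bar\Delta)$,
and Bludov et al.~\cite{BGK25} obtained $O(\Delta n^3\log n\Delta)$.
Narayanan, Shah and Srivastava~\cite{NSS22} brought in the right-hand side.
For polytopes with integral $A$ and $b$ they proved the bound
\begin{equation}
  \label{eq:nss}
  O\bigl(n^2\,\Delta_{\rm ext}\|A\|_\infty
  \log(m\|A\|_\infty\|b\|_\infty\Delta_{\rm ext})\bigr),
\end{equation}
where $\Delta_{\rm ext}$ bounds the $n\times n$ sub-determinants of
$(A\,|\,b)$ and $\|A\|_\infty$ bounds the entries of $A$.

All of these bounds grow at least linearly with the sub-determinants. Our main
result is part~(ii) of the following theorem, which replaces linear growth by
a cube root.

\begin{theorem}
\label{thm:main}
Let $P=\{x\in\R^n:Ax\le b\}$ be a non-empty polyhedron, bounded or not, where
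$A\in\Z^{m\times n}$ has rank $n$.
\begin{enumerate}
\item[(i)] For every $b\in\R^m$, the diameter of $P$ is
  $O(\Delta n^2\log n\Delta)$.
\item[(ii)] For every $b\in\Z^m$, the diameter of $P$ is
  $O(\Gamma^{1/3}n^{4/3}\log n\Delta)$.
\end{enumerate}
\end{theorem}

If $\bar\Delta$ also bounds the sub-determinants that involve $b$, then~(ii)
turns the factors $\bar\Delta^2n^{4}$ and $\bar\Delta^2n^{3.5}$
of~\cite{BDEHN14} into $\bar\Delta^{1/3}n^{4/3}$. In general, expansion along
a column gives
\[
  \Gamma\le(n+1)\Delta\|b\|_\infty
  \qquad\text{and}\qquad
  \Gamma\le(n+1)\Delta_{\rm ext}\|A\|_\infty .
\]
The first inequality yields the bound
$O((\Delta\|b\|_\infty)^{1/3}n^{5/3}\log n\Delta)$. The second shows
that~\eqref{eq:nss} can be replaced by
$O(n^{5/3}(\Delta_{\rm ext}\|A\|_\infty)^{1/3}\log n\Delta)$.

Part~(ii) is the stronger of the two bounds when $\Gamma<n^2\Delta^3$. Some
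restriction on $b$ is unavoidable, because without one the diameter can be
linear in $\Delta$ already in the plane. The exponent $1/3$ cannot be lowered
even if $b$ is the all-ones vector. Both examples are in
Section~\ref{sec:sharp}.

\subsection*{The proof method}

We walk from a vertex to an optimum of a linear program and measure progress
in two ways: by a volume attached to the normal cones, and by the objective
value. A step between two thin cones makes little progress of the first kind.
The corresponding edge is then steep, and integrality keeps it from being very
short, so the step makes progress of the second kind. H\"older's inequality
balances the two.

\emph{Bases.} For a set $B$ of $n$ linearly independent rows, let
\[
  d_B=|\det A_B|,\qquad v_B=A_B^{-1}b_B,\qquad C_B=\cone\{a_i:i\in B\}.
\]
We cannot assume that $P$ is non-degenerate, since perturbing $b$ destroys
integrality. We use a perturbation only to select bases. Let $\cB$ be the set
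of feasible bases of the non-degenerate system
$Ax\le b+(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)^T$, for a
sufficiently small $\varepsilon>0$. The cones $C_B$, $B\in\cB$, are the normal
cones of the perturbed polyhedron, so they triangulate
$\Sigma=\cone\{a_1,\dots,a_m\}$. For $B\in\cB$, the point $v_B$ is a vertex of
$P$ and is optimal for every objective in $C_B$. Every vertex of $P$ arises in
this way, because it is the unique optimum of some objective in $\Sigma$.

\emph{Arcs.} Fix $c\in\Z^n$ such that $\max\{c^Tx:x\in P\}$ is finite, that
is, $c\in\Sigma$. Put
\[
  H=\Delta\begin{pmatrix}A\\c^T\end{pmatrix}\ge\Delta,\qquad L=\ln(2nH).
\]
Let $B\in\cB$ and write $c=\sum_{i\in B}\lambda_ia_i$. The facet
$F=\cone\{a_i:i\in B\setminus\{j\}\}$ of $C_B$ is an \emph{exit} of $B$ if
$\lambda_j<0$, and an \emph{entrance} if $\lambda_j>0$. The hyperplane of an
exit strictly separates $c$ from $a_j$, so an exit does not lie in the
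boundary of $\Sigma$. It is therefore a facet of exactly one other cone
$C_{B'}$, and it is an entrance of $B'$. We regard it as an \emph{arc}
$F\colon B\to B'$. A basis $B$ is \emph{final} if it has no exit. This means
that $c\in C_B$, and then $v_B$ is optimal for $c$.

\emph{Weights.} We measure vectors by
\[
  N(z)=\min\Bigl\{\sum_{i=1}^m\xi_i:\ z=\sum_{i=1}^m\xi_ia_i,\ \xi\ge0\Bigr\},
\]
with $N(z)=\infty$ for $z\notin\Sigma$, and we put $\rho(x)=N(x-c)$. The
function $N$ is positively homogeneous and subadditive, and $N(a_i)\le1$ for
all $i$. For a facet $F$ as above, let $\det_F(z)$ be the determinant formed
by the $n-1$ generators of $F$ and the vector $z$. Since
$|\det_F(a_i)|\le\Delta$ for all $i$,
\begin{equation}
  \label{eq:detN}
  |{\det}_F(z)|\le\Delta\,N(z)\qquad\text{for all }z\in\R^n.
\end{equation}
For an arc $F\colon B\to B'$, define
\[
  p_F=|{\det}_F(c)|=|\lambda_j|\,d_B,\qquad
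  r_F=\inf_{x\in F}\rho(x),\qquad
  \theta_F=\frac{r_F}{p_F}.
\]
The number $p_F$ is a positive integer. The number $r_F$ is finite, because
$F$ contains an interior point $x$ of $\Sigma$, and $tx-c\in\Sigma$ for large
$t$. Applying~\eqref{eq:detN} to $z=x-c$ with $x\in F$ gives
\begin{equation}
  \label{eq:theta}
  \theta_F\ge 1/\Delta .
\end{equation}
The \emph{weight} of the arc is
\[
  w_F=\min\Bigl\{1,\ \frac{\theta_F\sqrt{d_Bd_{B'}}}{n}\Bigr\}.
\]
The volume argument is contained in the next lemma, which is proved in
Section~\ref{sec:shadows}.

\begin{lemma}
\label{lem:light}
From every basis in $\cB$ there is a directed path to a final basis whose arcs
have total weight at most $32\,nL$.
\end{lemma}

It yields short \emph{monotone} paths, that is, paths in the graph of $P$
along which $c^Tx$ strictly increases.

\begin{theorem}
\label{thm:monotone}
Let $P$ be as in Theorem~\ref{thm:main} and let $c\in\Z^n$. Let $y$ be any
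optimal solution of $\max\{c^Tx:x\in P\}$, not necessarily a vertex, and let
$W=\max_i(b_i-a_i^Ty)$. From every vertex of $P$ there is a monotone path to
an optimal vertex with at most
\[
  32\,\Delta n^2\ln(2nH)
\]
edges. If $b$ is integral, then the number of edges of this path is also at
most
\[
  60\,(\Delta W)^{1/3}n^{4/3}\ln(2nH).
\]
\end{theorem}

\begin{proof}
Let the starting vertex be $v_{B_0}$ with $B_0\in\cB$. We may assume that it
is not optimal. Take the path from $B_0$ given by Lemma~\ref{lem:light}.
Consider one of its arcs $F\colon B\to B'$, where $B\setminus B'=\{j\}$ and
$c=\sum_{i\in B}\lambda_ia_i$. The rows in $B\setminus\{j\}$ are tight at both
$v_B$ and $v_{B'}$. Hence
\begin{equation}
  \label{eq:gain}
  c^T(v_{B'}-v_B)=\lambda_j\,a_j^T(v_{B'}-v_B)
  =\frac{p_F}{d_B}\,\bigl(b_j-a_j^Tv_{B'}\bigr).
\end{equation}
If the last factor is zero, then $v_{B'}=v_B$. Otherwise the two vertices are
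adjacent and the objective increases, and we call the arc \emph{proper}. The
proper arcs thus form a monotone path to an optimal vertex.
By~\eqref{eq:theta}, every arc has weight at least $1/(n\Delta)$. This proves
the first bound.

Now let $b$ be integral. If $W\ge n^2\Delta^2$, the second bound follows from
the first, so assume $W<n^2\Delta^2$. Let $g(B)=c^T(y-v_B)$ be the optimality
gap of $B$. We claim that
\begin{equation}
  \label{eq:gap}
  g(B)\le W\rho(x)\qquad\text{for all }x\in C_B\text{ with }\rho(x)<\infty .
\end{equation}
Indeed, write $x-c=\sum_i\xi_ia_i$ with $\xi\ge0$ and $\sum_i\xi_i=\rho(x)$.
As $v_B$ is optimal for the objective $x$, we have $x^T(v_B-y)\ge0$, and so
\[
  g(B)\le(x-c)^T(v_B-y)\le\sum_i\xi_i\,(b_i-a_i^Ty)\le W\rho(x).
\]

For a proper arc $F\colon B\to B'$, let $\gamma_F=(g(B)-g(B'))/g(B)$ be the
fraction of the gap that it closes. By Cramer's rule, the last factor
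in~\eqref{eq:gain} is a positive integer multiple of $1/d_{B'}$.
By~\eqref{eq:gap}, $g(B)\le Wr_F$. Therefore
\begin{equation}
  \label{eq:gamma}
  \gamma_F\ge\frac{p_F}{d_Bd_{B'}Wr_F}=\frac1{d_Bd_{B'}W\theta_F}.
\end{equation}
If moreover $w_F<1$, the determinants cancel in the product $w_F^2\gamma_F$,
and~\eqref{eq:theta} gives
\begin{equation}
  \label{eq:product}
  w_F^2\,\gamma_F\ge\frac{\theta_F}{n^2W}\ge\frac1{n^2\Delta W}.
\end{equation}

Next we bound the sum of the $\gamma_F$. The coefficients of $c$ in the basis
$B_0$ are at most $H$ in absolute value, so $c+H\sum_{i\in B_0}a_i$ lies in
$C_{B_0}$. Thus $g(B_0)\le nHW$ by~\eqref{eq:gap}. The objective value of a
vertex is a fraction with denominator at most $\Delta$, so every positive gap
is at least $1/\Delta^2$. The last proper arc has $\gamma_F=1$, and every
other one has $\gamma_F\le\ln(g(B)/g(B'))$. It follows that
\begin{equation}
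  \label{eq:sumgamma}
  \sum_{F\text{ proper}}\gamma_F\le1+\ln(nHW\Delta^2)\le1+\ln(n^3H^5)\le5L .
\end{equation}

Let $k$ be the number of proper arcs with $w_F<1$. Summing the cube roots
of~\eqref{eq:product} over these arcs and using H\"older's inequality, we get
\[
  \frac{k}{(n^2\Delta W)^{1/3}}
  \le\sum w_F^{2/3}\gamma_F^{1/3}
  \le\Bigl(\sum w_F\Bigr)^{2/3}\Bigl(\sum\gamma_F\Bigr)^{1/3}
  \le(32\,nL)^{2/3}(5L)^{1/3}.
\]
Hence $k\le18\,(\Delta W)^{1/3}n^{4/3}L$.

At most $32\,nL$ arcs have weight one. Since $P$ has two vertices, it is not a
translated cone. So $b$ is not in the column space of $A$, and $\Gamma\ge1$.
Replacing the column $b$ by $b-Ay$ and expanding along it shows that
$\Gamma\le(n+1)\Delta W$. Thus $\Delta W\ge1/(2n)$, and
$32\,nL\le41\,(\Delta W)^{1/3}n^{4/3}L$. Adding the two counts gives the
second bound.
\end{proof}

Theorem~\ref{thm:main}(i) follows at once. A vertex $v_B$ is the unique
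optimum for $c=\sum_{i\in B}a_i$, and this objective has $H\le n\Delta$.

\medskip
\noindent\textit{Remarks.}
Several ingredients have a history. The growth of the volume of normal cones,
driven by a comparison between a cone and its facets, is the method
of~\cite{BDEHN14}. Dadush and H\"ahnle~\cite{DH16} count the facets crossed by
random segments, using a density that changes slowly under translation;
Lemma~\ref{lem:ratio} below is an estimate of the same type. Bludov et
al.~\cite{BGK25} use a basis of largest determinant to obtain a bound linear
in $\Delta$. Counting non-degenerate pivots by the fraction of the gap that
they close is the method of Kitahara and Mizuno~\cite{KM13}. In the plane,
cube-root bounds are classical: a convex lattice polygon of area $V$ has
$O(V^{1/3})$ vertices~\cite{And63}, and a well-known proof uses H\"older's
inequality in the same way. The step that carries this exponent to paths in
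all dimensions is~\eqref{eq:product}. It needs weights that involve the cones
on both sides of an arc.

\subsection*{Organization of the paper}

Section~\ref{sec:shadows} proves Lemma~\ref{lem:light}. The product
$\Delta W$ in Theorem~\ref{thm:monotone} may be much larger than $\Gamma$. In
Section~\ref{sec:projective} we use projective transformations to bring it
down to $2\Gamma$, which proves Theorem~\ref{thm:main}(ii).
Section~\ref{sec:remarks} contains lower bounds and a variant for small
$\Gamma$.

\section{Volumes of shadows}
\label{sec:shadows}

In this section $b$ may be any real vector. Let $\mu$ be the measure on $\R^n$
with density $\rho(x)^{-2n}$, where the density is zero if $\rho(x)=\infty$.
Let $\cN\subseteq\cB$ be the set of bases that are not final, and call
$\mu_B=\mu(C_B)$ the \emph{mass} of $B\in\cN$.

Think of $c$ as a source of light. The \emph{shadow} of an exit or entrance
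$F$ is
\[
  S(F)=\{c+t(x-c):x\in F,\ t\ge1\}.
\]
It consists of the points whose segment to $c$ meets $F$. Put
$\Phi(F)=\mu(S(F))$, and let $\Out(B)$ and $\In(B)$ be the sets of arcs that
leave and enter $B$. We shall prove the following three relations for every
$B\in\cN$. First, the masses are positive and finite, and
\begin{equation}
  \label{eq:mass}
  \sum_{B'\in\cN}\mu_{B'}\le(2nH)^{3n}\mu_B .
\end{equation}
Second,
\begin{equation}
  \label{eq:ratio}
  \theta_F\,d_B\,\Phi(F)\le2\mu_B
  \qquad\text{for all }F\in\Out(B)\cup\In(B).
\end{equation}
Third,
\begin{equation}
  \label{eq:balance}
  \sum_{F\in\Out(B)}\Phi(F)-\sum_{F\in\In(B)}\Phi(F)=\mu_B .
\end{equation}
Thus $\Phi$ is a flow towards the final bases, to which each other basis
contributes its mass. We first show how these relations give a light path.

\begin{proof}[Proof of Lemma~\ref{lem:light}]
Let $B_0$ be the starting basis. We may assume $B_0\in\cN$. For an arc
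$F\colon B\to B'$ put
\[
  \ell^-_F=\frac18\min\Bigl\{1,\frac{\theta_Fd_B}{n}\Bigr\},\qquad
  \ell^+_F=\frac18\min\Bigl\{1,\frac{\theta_Fd_{B'}}{n}\Bigr\},
\]
and call $\ell^-_F+\ell^+_F$ its \emph{length}. Since
$\sqrt{d_Bd_{B'}}\le\max\{d_B,d_{B'}\}$, the weight of an arc is at most eight
times its length. It suffices to find a path of length at most $4nL$.

Let $B\in\cN$. By~\eqref{eq:ratio},
\begin{align*}
  (1-e^{-\ell^-_F})\,\Phi(F)&\le\ell^-_F\,\Phi(F)\le\frac{\mu_B}{4n}
    &&\text{for }F\in\Out(B),\\
  (e^{\ell^+_F}-1)\,\Phi(F)&\le2\ell^+_F\,\Phi(F)\le\frac{\mu_B}{2n}
    &&\text{for }F\in\In(B).
\end{align*}
At most $n$ arcs are incident with $B$, so~\eqref{eq:balance} implies
\begin{equation}
  \label{eq:tilted}
  \sum_{F\in\Out(B)}e^{-\ell^-_F}\Phi(F)-\sum_{F\in\In(B)}e^{\ell^+_F}\Phi(F)
  \ge\frac{\mu_B}2 .
\end{equation}

For $B\in\cB$, let $D(B)$ be the least length of a directed path from $B_0$ to
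$B$, and let $u_B=e^{-D(B)}$. If there is no such path, let $u_B=0$. Then
$u_{B_0}=1$, and every arc $F\colon B\to B'$ satisfies
\begin{equation}
  \label{eq:triangle}
  u_B\,e^{-\ell^-_F}\le u_{B'}\,e^{\ell^+_F}.
\end{equation}
Let $T$ be the set of arcs that end in a final basis, and let $u^*$ be the
largest value of $u_B$ on a final basis. Multiply~\eqref{eq:tilted} by $u_B$
and sum over $B\in\cN$. Every arc starts in $\cN$. By~\eqref{eq:triangle}, an
arc outside $T$ contributes at most zero to the left-hand side, and an arc
$F\in T$ contributes at most $e^{1/8}u^*\Phi(F)$. Hence
\[
  \frac{\mu_{B_0}}2\le e^{1/8}u^*\sum_{F\in T}\Phi(F)
  =e^{1/8}u^*\sum_{B\in\cN}\mu_B ,
\]
where the equation is the sum of~\eqref{eq:balance} over $\cN$. In particular
$u^*>0$. By~\eqref{eq:mass},
\[
  1/u^*\le2e^{1/8}(2nH)^{3n}\le(2nH)^{4n}.
\]
So some final basis $B$ has $D(B)\le4nL$.
\end{proof}

\subsection{The mass of a cone}

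\begin{lemma}
\label{lem:mass}
One has $\sum_{B\in\cN}\mu_B\le2^n\Delta^{n+1}$, and
$\mu_B\ge(4n^2H)^{-n}$ for every $B\in\cN$. In
particular,~\eqref{eq:mass} holds.
\end{lemma}

\begin{proof}
The set $K=\{z:N(z)\le1\}$ equals $\conv\{0,a_1,\dots,a_m\}$. Choose $n$ rows
of $A$ whose determinant is $\pm\Delta$. By Cramer's rule, every row of $A$ is
a combination of these with coefficients in $[-1,1]$. Hence
$\vol(K)\le2^n\Delta$.

Let $B\in\cN$, let $F$ be an exit of $B$, and let $x\in C_B$. Then
$\det_F(x)$ is zero or has the sign opposite to that of $\det_F(c)$. So
$|\det_F(x-c)|\ge p_F\ge1$, and~\eqref{eq:detN} gives $\rho(x)\ge1/\Delta$.
The cones have disjoint interiors, and $\{x:\rho(x)\le t\}$ has volume
$t^n\vol(K)$. Therefore
\[
  \sum_{B\in\cN}\mu_B\le\vol(K)\int_{1/\Delta}^\infty t^{-2n}\,nt^{n-1}\,dt
  =\vol(K)\,\Delta^n\le2^n\Delta^{n+1}.
\]

For the lower bound, consider the points $c+\sum_{i\in B}\xi_ia_i$ with
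$H\le\xi_i\le2H$. They lie in $C_B$, because the coefficients of $c$ in the
basis $B$ are at least $-H$. They form a set of volume $d_BH^n\ge H^n$ on
which $\rho\le2nH$. Thus $\mu_B\ge H^n(2nH)^{-2n}=(4n^2H)^{-n}$. The quotient
of the two bounds is at most $8^nn^{2n}H^{2n+1}\le(2nH)^{3n}$.
\end{proof}

\subsection{Shadow to mass ratio of a simplicial cone}

\begin{lemma}
\label{lem:ratio}
Inequality~\eqref{eq:ratio} holds for every $B\in\cN$. In particular,
$\Phi(F)$ is finite for every arc $F$.
\end{lemma}

\begin{proof}
Let $a_j$ be the generator of $C_B$ that is not in $F$. Parametrize $F$ by
$x(\xi)=\sum_{i\in B\setminus\{j\}}\xi_ia_i$ with $\xi\in\R^{n-1}_{\ge0}$, and
put
\[
  J=\int_{\R^{n-1}_{\ge0}}\rho(x(\xi))^{-2n}\,d\xi .
\]
Since $c$ is not in the span of $F$, the map
$(t,\xi)\mapsto c+t(x(\xi)-c)$ is a bijection from
$[1,\infty)\times\R^{n-1}_{\ge0}$ onto $S(F)$. Its Jacobian has absolute value
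$t^{n-1}p_F$, and the value of $\rho$ at the image point is $t\rho(x(\xi))$.
Hence
\[
  \Phi(F)=p_FJ\int_1^\infty t^{-n-1}\,dt=\frac{p_FJ}{n}.
\]
The cone $C_B$ is parametrized by $(\tau,\xi)\mapsto x(\xi)+\tau a_j$ with
$\tau\ge0$, and this map has Jacobian $\pm d_B$. By subadditivity,
$\rho(x+\tau a_j)\le\rho(x)+\tau$. Thus
\[
  \mu_B\ge d_B\int\!\!\int_0^\infty\bigl(\rho(x(\xi))+\tau\bigr)^{-2n}d\tau\,d\xi
  =\frac{d_B}{2n-1}\int\rho(x(\xi))^{1-2n}\,d\xi
  \ge\frac{d_B\,r_FJ}{2n}.
\]
The last expression equals $\theta_Fd_B\Phi(F)/2$.
\end{proof}

\subsection{A conservation law for shadows}

\begin{lemma}
\label{lem:balance}
Equation~\eqref{eq:balance} holds for every $B\in\cN$.
\end{lemma}

\begin{proof}
Let $x$ be a point that is not in the span of any $n-1$ of the vectors $c$ and
$a_i$, $i\in B$. This excludes only a null set. Follow the segment from $x$ to
$c$. Neither endpoint is on the boundary of $C_B$. The segment avoids the
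faces of $C_B$ of dimension at most $n-2$, and also the facets whose span
contains $c$. So it can meet the boundary of $C_B$ only by entering through an
entrance or by leaving through an exit. Since it ends outside $C_B$,
\[
  \sum_{F\text{ exit of }B}\mathbf 1_{S(F)}(x)
  =\mathbf 1_{C_B}(x)+\sum_{F\text{ entrance of }B}\mathbf 1_{S(F)}(x).
\]
Integrate this identity with respect to $\mu$. The exits are the arcs in
$\Out(B)$, and the entrances shared with another cone are the arcs in
$\In(B)$. Any other entrance $F$ lies in a supporting hyperplane of $\Sigma$
that does not contain $c$. Such an $F$ is disjoint from $c+\Sigma$. Hence
$\rho=\infty$ on $F$ and on $S(F)$, and $\Phi(F)=0$.
\end{proof}

This completes the proofs of Lemma~\ref{lem:light},
Theorem~\ref{thm:monotone} and Theorem~\ref{thm:main}(i).

\section{From slacks to sub-determinants}
\label{sec:projective}

We now prove Theorem~\ref{thm:main}(ii). Let $b$ be integral. If $\Gamma=0$,
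then $P$ is a translated cone and has a single vertex. If
$\Gamma\ge n^2\Delta^3$, then~(ii) follows from~(i). We therefore assume
\begin{equation}
  \label{eq:range}
  1\le\Gamma<n^2\Delta^3 .
\end{equation}

Let $M=(-A\,|\,b)$, with rows $h_1,\dots,h_m\in\Z^{n+1}$. This matrix has rank
$n+1$. Fix a set $I$ of $n+1$ linearly independent rows. The cone
\[
  Q=\{z\in\R^{n+1}:Mz\ge0\}
\]
is pointed, and $P=\{x:(x,1)\in Q\}$. The \emph{graph} of $Q$ has the extreme
rays as nodes, two of them being adjacent if they span a two-dimensional face.
The graph of $P$ is the subgraph induced by the rays with $z_{n+1}>0$.

The number $\Gamma=\Delta(M)$ does not depend on the hyperplane with which we
cut $Q$, whereas $\Delta$ and $W$ do. The next lemma describes a good choice
of hyperplane.

\begin{lemma}
\label{lem:section}
Let $q=\sum_i\omega_ih_i$, where the $\omega_i$ are non-negative integers with
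sum $\sigma$, and $\omega_i>0$ for $i\in I$. Let $f\in\Z^{n+1}$ and
$\Gamma_f=\Delta\binom{M}{f^T}$. Suppose that the ratio $f^Tz/q^Tz$ attains
its maximum over $Q\setminus\{0\}$ at a point $z^*$ with
\begin{equation}
  \label{eq:centered}
  h_i^Tz^*\le\frac{2\,q^Tz^*}{\sigma}\qquad\text{for all }i .
\end{equation}
Then from every extreme ray of $Q$ there is a path to a maximizing extreme ray
along which the ratio increases, and which has at most
$60\,(2\Gamma)^{1/3}n^{4/3}\ln(2n\sigma\Gamma_f)$ edges.
\end{lemma}

\begin{proof}
The rows in $I$ span $\R^{n+1}$, so $q^Tz>0$ on $Q\setminus\{0\}$. Let
$\kappa$ be the greatest common divisor of the entries of $q$, and let
$q'=q/\kappa$. Choose a unimodular matrix $U$ with $q'^TU=e_{n+1}^T$, and
write
\[
  MU=(-A'\,|\,b'),\qquad f^TU=(c^T,c_0).
\]
These data are integral. The map $x\mapsto U\binom x1$ identifies
$P'=\{x:A'x\le b'\}$ with the non-empty polytope $\{z\in Q:q'^Tz=1\}$. So $A'$
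has rank $n$, the graph of $P'$ is the graph of $Q$, and the ratio becomes
$(c^Tx+c_0)/\kappa$.

Up to sign, an $n\times n$ sub-determinant of $\binom{A'}{c^T}$ is the
determinant formed by $q'$ and the corresponding $n$ rows of
$\binom{M}{f^T}$. By linearity in $q'=\sum_i(\omega_i/\kappa)h_i$,
\[
  \Delta(A')\le\frac{\sigma\Gamma}{\kappa},\qquad
  \Delta\begin{pmatrix}A'\\c^T\end{pmatrix}\le\sigma\Gamma_f .
\]
The optimal point $z^*/q'^Tz^*$ has slacks $\kappa\,h_i^Tz^*/q^Tz^*$.
By~\eqref{eq:centered}, the largest of them is $W'\le2\kappa/\sigma$. Hence
$\Delta(A')\,W'\le2\Gamma$, and the claim follows from
Theorem~\ref{thm:monotone} applied to $P'$.
\end{proof}

\subsection{Bounded faces}

\begin{lemma}
\label{lem:bounded}
Two vertices $u,v$ of a bounded face of $P$ are at distance
$O(\Gamma^{1/3}n^{4/3}\log n\Delta)$.
\end{lemma}

\begin{proof}
A face is obtained by adding the reverses of some of the inequalities, and
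this changes neither $\Delta$ nor $\Gamma$. So we may assume that $P$ itself
is bounded. Then $0$ is the only point of $Q$ with $z_{n+1}=0$. There is no
$z\in Q$ with $z_{n+1}<0$ either: the point $z+|z_{n+1}|(u,1)$ of $Q$ would
have to be zero, and $Q$ would contain a line. Hence $P$ and $Q$ have the same
graph.

Let $v=v_B$ and $z^*=(v,1)$, and let $s$ be an index that maximizes
$h_s^Tz^*$. Put
\[
  q=(n+1)h_s+\sum_{i\in I}h_i,\qquad f=-\sum_{i\in B}h_i .
\]
Here $\sigma=2(n+1)$ and $q^Tz^*\ge(n+1)h_s^Tz^*$, so~\eqref{eq:centered}
holds. On $Q$ we have $f^Tz\le0$, with equality only on the ray through $z^*$.
Finally, $\Gamma_f\le n\Gamma$. Lemma~\ref{lem:section} gives a path from $u$
to $v$, and by~\eqref{eq:range} the logarithm in its bound is
$O(\log n\Delta)$.
\end{proof}

This proves Theorem~\ref{thm:main}(ii) for polytopes.

\subsection{Unbounded polyhedra}

If $P$ is unbounded, a path in the graph of $Q$ may visit rays with
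$z_{n+1}\le0$, which are not vertices of $P$. Monotonicity rules this out if
we take $f=e_{n+1}$. It remains to find a vector $q$ that
satisfies~\eqref{eq:centered} for this objective, and we obtain one from
linear programming duality.

\begin{lemma}
\label{lem:unbounded}
There is a bounded face $P^*$ of $P$ such that every vertex of $P$ is at
distance $O(\Gamma^{1/3}n^{4/3}\log n\Delta)$ from some vertex of $P^*$.
\end{lemma}

\begin{proof}
Let $\bar h=\frac1{n+1}\sum_{i\in I}h_i$, and consider the linear program
\[
  \max\bigl\{z_{n+1}:\ z\in Q,\ (h_i+\bar h)^Tz\le1\text{ for all }i\bigr\}.
\]
Its feasible region is compact, because $\bar h^Tz>0$ on $Q\setminus\{0\}$.
Its value is positive, because $P$ is non-empty. Let $z^*$ be an optimal
solution, and let $(\beta,\eta)$ be a basic optimal solution of the dual
program
\begin{equation}
  \label{eq:dual}
  \min\Bigl\{\sum_i\beta_i:\
  \sum_i\beta_i(h_i+\bar h)-\sum_i\eta_ih_i=e_{n+1},\ \beta,\eta\ge0\Bigr\}.
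\end{equation}
At least one and at most $n+1$ of the $\beta_i$ are non-zero.

We first scale $\beta$ to a small integral vector. Let $G$ be the basis matrix
of the dual solution. By Cramer's rule, each non-zero number
$|\det G|\,\beta_i$ is, up to sign, a determinant whose columns are $e_{n+1}$
and $n$ vectors of the form $h_l$ or $h_l+\bar h$. Expand it by
multilinearity. The terms with two columns $\bar h$ vanish. The term without
$\bar h$ is the determinant of $n$ rows of $A$, up to sign. Each of the at
most $n$ remaining terms is an average of $n+1$ such determinants. Therefore
the numbers
\[
  \nu_i=(n+1)\,|\det G|\,\beta_i
\]
are integers between $0$ and $(n+1)^2\Delta$. Put
\[
  q=(n+1)\sum_i\nu_i\,(h_i+\bar h),\qquad f=e_{n+1}.
\]
The vector $q$ has the form required in Lemma~\ref{lem:section}, with
\[
  \sigma=2(n+1)\sum_i\nu_i\le2(n+1)^4\Delta ,
\]
and $\Gamma_f=\max\{\Delta,\Gamma\}$.

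By~\eqref{eq:dual}, every $z\in Q$ satisfies
$z_{n+1}\le\sum_i\beta_i(h_i+\bar h)^Tz$. By complementary slackness, equality
holds at $z^*$. The right-hand side is a fixed positive multiple of $q^Tz$, so
$z^*$ maximizes $z_{n+1}/q^Tz$. Complementary slackness also gives
$(h_i+\bar h)^Tz^*=1$ whenever $\nu_i>0$, and hence $q^Tz^*=\sigma/2$. Since
$h_i^Tz^*\le(h_i+\bar h)^Tz^*\le1$ for all $i$,
condition~\eqref{eq:centered} holds.

The maximizers of $z_{n+1}/q^Tz$, together with the origin, form a face of
$Q$. All its non-zero points have $z_{n+1}>0$, so it corresponds to a bounded
face $P^*$ of $P$. Apply Lemma~\ref{lem:section} to the ray of any vertex of
$P$. The ratio is positive at the start and increases along the path. So every
ray on the path has $z_{n+1}>0$, and the path lies in the graph of $P$. It
ends in $P^*$, and by~\eqref{eq:range} we have
$\ln(2n\sigma\Gamma_f)=O(\log n\Delta)$.
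\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Given two vertices, join each of them to $P^*$ by Lemma~\ref{lem:unbounded},
and join the two endpoints by Lemma~\ref{lem:bounded}.
\end{proof}

\section{Remarks}
\label{sec:remarks}

\subsection{How sharp are the exponents?}
\label{sec:sharp}

\emph{The sub-determinants.} For $k\ge3$, consider the two unbounded polygons
\[
  P_1=\{x\in\R^2: ix_1+i^2x_2\le1,\ 1\le i\le k\},\qquad
  P_2=\{x\in\R^2: x_1+ix_2\le i^2,\ 1\le i\le k\}.
\]
For each $j=1,\dots,k-1$, both systems have a solution at which the slack of
the $i$-th inequality is a fixed positive multiple of $(i-j)(i-j-1)$. These
are $k-1$ distinct vertices. The graph of an unbounded polygon is a path, so
both diameters are at least $k-2$. In both cases the $3\times3$
sub-determinants of $(A\,|\,b)$ are Vandermonde determinants, so
$\Gamma\le k^3$. Also $\Delta\le k^3$.

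The polygon $P_1$ shows that the exponent $1/3$ cannot be lowered, even for
$b=(1,\dots,1)^T$. The polygon $P_2$ has $\Delta=k-1$ and $\|b\|_\infty=k^2$.
It shows that no bound which ignores $b$ can be sublinear in $\Delta$. Taking
the product with an orthant moves both examples to any dimension without
changing $\Delta$, $\Gamma$ or the graph. So in every fixed dimension both
parts of Theorem~\ref{thm:main} are tight up to the logarithm.

\emph{The dimension.} Dual transportation polyhedra are a classical source of
quadratic diameters; compare~\cite{Bal84}. Take the totally unimodular system
\[
  x_i+x'_j\ge ij\qquad(1\le i,j\le k)
\]
with $x_1=0$, so that $n=2k-1$. If $i<i'$ and $j>j'$, the inequalities $(i,j)$
and $(i',j')$ cannot both be tight, since $ij+i'j'<ij'+i'j$. A vertex has at
least $2k-1$ tight inequalities, so they form a monotone lattice path from
$(1,1)$ to $(k,k)$. The paths of adjacent vertices differ in one cell, and the
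sum of the indices $i$ over the path changes by one. There are two vertices
with slacks $(i-1)(k-j)$ and $(j-1)(k-i)$, respectively, and their sums differ
by $(k-1)^2$. Their distance is thus at least $(k-1)^2$.

Let $c$ be the sum of the rows of $A$ that are tight at one of these two
vertices. Then $\Delta=1$, $W=(k-1)^2$ and $H\le n$. Both bounds of
Theorem~\ref{thm:monotone} are $O(n^2\log n)$ here, so neither of the
exponents $2$ and $4/3$ of $n$ in that theorem can be lowered. For
Theorem~\ref{thm:main}(ii) the example gives less. It has $\Gamma\le2k^3$, and
so it shows only that the factor $n^{4/3}$ cannot be replaced by $n^\alpha$
with $\alpha<1$. We do not know the best exponent in $[1,4/3]$, and we have
not tried to remove the logarithm.

\subsection{A variant for small sub-determinants}

For a proper arc with $w_F<1$, inequality~\eqref{eq:gamma} also gives
\[
  w_F\gamma_F\ge\frac1{nW\sqrt{d_Bd_{B'}}}\ge\frac1{n\Delta W}.
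\]
Use this in place of~\eqref{eq:product}, and the Cauchy--Schwarz inequality in
place of H\"older's. For integral $b$, the path of Theorem~\ref{thm:monotone}
is then seen to have $O((1+\sqrt{\Delta W})\,n\log nH)$ edges. The arguments
of Section~\ref{sec:projective} apply unchanged and bound the diameter by
\[
  O(\Gamma^{1/2}\,n\log n\Delta).
\]
This is smaller than the bound of Theorem~\ref{thm:main}(ii) when
$\Gamma<n^2$.

\end{document}
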